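# On Cost Recovery in Energy Markets with Several Non-Merchant Storage Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a market with non-merchant storage is cleared one interval at a time, its prices need not be unique, and a poor choice leaves the storage with a loss. We ask how much of this loss an operator can prevent when it serves $m$ separately owned units and knows their optimal end-of-interval levels, but not future prices. We consider lossless DC networks, initially empty units without self-discharge, and markets that have optimal full-horizon prices and storage values in a known range $[0,\Lambda]$. We show that selecting among market-clearing prices can guarantee cost recovery to every unit, for every placement of the units, if and only if the network is radial. For units of capacity $\overline E$, the best bound on individual deficits that can be guaranteed over all networks and horizons is $\frac12\Lambda\overline E\ln m+O(\Lambda\overline E)$. The upper bound covers the whole horizon, however long, and follows from an explicit pricing rule. The lower bound persists under any fixed finite look-ahead.

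## 1 Introduction

Storage is becoming an important participant in electricity markets. One way to integrate it is as a *non-merchant* asset, which submits no price bids and is dispatched by the market operator [1–3]. If the whole horizon is cleared at once, the resulting prices support the dispatch and an initially empty unit never loses money. Actual markets, however, are cleared in sequence.

Frölke, Prat, Pinson, Lusby and Kazempour [4] show that this matters even when every end-of-interval storage level is optimal. The split-horizon market then has the right dispatch, but it can admit additional dual solutions, some of which deny cost recovery to the storage. They observe that the operator may be unable to recognize the right dual when it must be chosen, and their remedy uses a perfect forecast of a future dual variable. Their model has one storage system and no network.

This suggests a question. *If the operator is given the optimal levels but not future prices, can it select market-clearing prices so that every storage owner recovers its cost? If not, how large must the deficit be?*

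Related work changes either the dispatch or the basis for pricing. The closest is the virtual linking bids of Prat, Broge and Lusby [5], analyzed for one unit at one bus. They ensure cost recovery without foresight, but discharge is never imposed, so the dispatch may change. Other schemes carry information from past clearings [6], use a stochastic model of the future [7], or depart from marginal prices to cover generators' costs [8]. In rolling-window markets with forecast errors, uniform prices cannot in general support the dispatch [9, 10]. Yu, Liu and Chen [11] characterize when a uniform price covers storage bids within a single period at a single bus, and leave networks for future work. We know of no earlier bound on the cumulative deficits caused by dual selection on a network.

This paper has two messages. The first is that loop flows are the only obstacle to exact cost recovery. The second is that the deficit they cause need not accumulate over time, although it can grow with the number of owners. Under the assumptions of Section 2, we make three contributions.

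1. On radial networks, one linear program per interval ensures cost recovery for all units. On every other network, no rule does so for two suitably placed units (Theorem 1).
2. On a network with $m+2$ buses and a sufficiently long horizon, every rule can be forced to leave some unit with a deficit of $\frac12\Lambda\overline E\ln m-O(\Lambda\overline E)$ (Theorem 2).
3. On every network and horizon, an explicit rule limits every deficit to $\frac12\Lambda\overline E(1+\ln m)$ (Theorem 3).

Our main result is the matching pair of Theorems 2 and 3. For comparison, an arbitrary selection can cost a unit $\Lambda\overline E$ every two intervals.

Several tools are borrowed. Theorem 1 uses the least-element property familiar from assignment markets [12, 13]. The potential in Theorem 3 has the form of Burkholder's functions for transforms of bounded martingales [14, 15], and Foster, Rakhlin and Sridharan [16] showed how such functions yield online algorithms. Storage adds two monotonicity conditions, which determine the constant $\frac12$. The lower bound uses a weight argument in the style of chip games [17], guided by the Cramér–Lundberg ruin model [18].

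Section 2 gives the model. Section 3 treats exact cost recovery, Section 4 the lower bound, and Section 5 the pricing rule. Section 6 concludes. The lemmas are proved in the appendix.

## 2 Market Model and Definitions

### 2.1 Storage and Network Model

The network is a connected simple graph. Line $\{u,v\}$ has susceptance $B_{uv}>0$ and a finite limit $\overline F_{uv}>0$. With $L$ the Laplacian weighted by the susceptances, the feasible net injections are

$$\mathcal Y=\{L\theta:\ B_{uv}|\theta_u-\theta_v|\le \overline F_{uv}\text{ for every line}\}.$$

The network is *radial* if it is a tree, and *meshed* otherwise.

Unit $s\in\{1,\dots,m\}$ is located at bus $n(s)$. In period $t\in\{1,\dots,T\}$ it charges $b^+_{st}$ and discharges $b^-_{st}$, subject to

$$e_{st}=e_{s,t-1}+\eta_s^+b^+_{st}-b^-_{st}/\eta_s^-\quad:(\rho_{st}),\qquad 0\le e_{st}\le\overline E_s,\qquad 0\le b^\pm_{st}\le\overline R_s. \tag{1}$$

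Here $e_{s0}=0$, $\overline E_s>0$, $\eta_s^\pm\in(0,1]$ and $\overline R_s\in(0,\infty]$. A unit is *ideal* if $\eta^\pm_s=1$ and $\overline R_s=\infty$, as in [4]. Our guarantees hold for all units of the form (1). Our counterexamples use only ideal units.

### 2.2 Market-Clearing Formulation

Generators $g$ and loads $l$ bid costs $C_{gt}$ and utilities $U_{lt}$. The *full-horizon problem* is

$$
\begin{aligned}
\max\ &\sum_t\Big(\sum_l U_{lt}d_{lt}-\sum_g C_{gt}p_{gt}\Big)\\
\text{s.t. }&\sum_{g\text{ at }n}p_{gt}-\sum_{l\text{ at }n}d_{lt}+\sum_{s\text{ at }n}(b^-_{st}-b^+_{st})=y_{nt}\quad:(\lambda_{nt}),\\
&y_t\in\mathcal Y,\quad 0\le p_{gt}\le\overline P_{gt},\quad 0\le d_{lt}\le\overline D_{lt},\quad (1).
\end{aligned}\tag{2}
$$

The horizon is divided into $N$ *market intervals* $\mathcal T_k=\{t_{k-1}+1,\dots,t_k\}$, with $t_0=0$ and $t_N=T$. Interval $k$ is cleared by solving (2) on $\mathcal T_k$, with its initial and final storage levels fixed at those of a full-horizon optimum. The interval solutions together form a full-horizon optimum, as in [4, Lemma 1]. An *instance* consists of the bids and this dispatch.

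### 2.3 Dual Solutions and Pricing

Write $\zeta=(\lambda,\rho)$ for the prices and storage values, and set $\rho_{s,T+1}=0$. A feasible dispatch and $\zeta$ are optimal for (2) exactly when each primal variable maximizes its own term of the Lagrangian over its own range. With $\lambda_t$ evaluated at the relevant bus, the terms internal to period $t$ are

$$(\lambda_t-C_{gt})p_{gt},\quad (U_{lt}-\lambda_t)d_{lt},\quad (\eta^+_s\rho_{st}-\lambda_t)b^+_{st},\quad(\lambda_t-\rho_{st}/\eta_s^-)b^-_{st},\quad -\sum_n\lambda_{nt}y_{nt}. \tag{3}$$

The remaining terms $(\rho_{s,t+1}-\rho_{st})e_{st}$ give the conditions

$$\rho_{s,t+1}\ge\rho_{st}\ \text{ if }e_{st}>0,\qquad \rho_{s,t+1}\le\rho_{st}\ \text{ if }e_{st}<\overline E_s. \tag{4}$$

**Assumption 1.** Problem (2) has an optimal dual solution $\zeta^*$ with all entries in $[0,\Lambda]$, where $\Lambda>0$ is known.

All instances are taken to satisfy this assumption. For ideal units $\rho_{st}=\lambda_{n(s)t}$, so it amounts to a floor and a cap on nodal prices. Together with (4), it implies

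$$e_{sT}\rho^*_{sT}=0. \tag{5}$$

Let $\mathcal K_k$ be the set of optimal duals of interval $k$ with entries in $[0,\Lambda]$. Besides these bounds, it is defined by the conditions on (3) for $t\in\mathcal T_k$ and by (4) for $t\in\mathcal T_k\setminus\{t_k\}$. It is therefore a polytope containing the restriction of $\zeta^*$ (compare [4, Lemma 2]).

**Definition 1 (Pricing rule).** A *pricing rule* selects a point of $\mathcal K_k$ using the bids and dispatch of intervals $1,\dots,k$. It may depend on the network, the units, $\Lambda$ and the division into intervals. A rule with *look-ahead* $\ell$ also sees the bids and dispatch of the next $\ell$ intervals.

We consider deterministic rules. A randomized rule can be replaced by its mean, since $\mathcal K_k$ is convex and independent of earlier prices. Our lower bounds thus also apply to expected profits under randomized rules.

### 2.4 Market Properties

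Zero is feasible for every variable in (3), so every term in (3) is non-negative at any point of $\mathcal K_k$. Every pricing rule therefore ensures revenue adequacy, as well as cost recovery for generators and loads. Adding the two storage terms gives

$$\lambda_{n(s)t}(b^-_{st}-b^+_{st})\ \ge\ \rho_{st}(e_{s,t-1}-e_{st}). \tag{6}$$

Let $c_{st}$ be the sum of the left side of (6) over periods $1,\dots,t$ at the selected prices.

**Definition 2 (Deficit).** The *deficit* of unit $s$ is $\max\{0,-c_{sT}\}$. The unit *recovers its cost* if its deficit is zero.

Summing (6) gives

$$c_{sT}\ \ge\ \sum_{t=1}^T e_{st}(\rho_{s,t+1}-\rho_{st}). \tag{7}$$

By (4), every unit recovers its cost at $\zeta^*$. If all units had one owner, it would therefore suffice to maximize their joint revenue over each $\mathcal K_k$. The difficulty is to protect each owner without transfers between them.

## 3 Exact Cost Recovery on Radial and Meshed Networks

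### 3.1 Illustrative Example: Two Owners on a Loop

Consider a triangle with equal susceptances and $\Lambda=12$. Line $\{1,2\}$ has limit 2, and the other lines have limit 10. Ideal units of capacity 1 are located at buses 1 and 2. There are two intervals of one period each.

In both periods, bus 3 has a load of size 1 and utility 12, served by a local generator of capacity 2 and cost 6. The other bids are given below, where $\mu^*\in\{1,5\}$ is revealed in period 2.

| Period | Generator at bus 1: cost, limit, output | Load at bus 2: utility, limit, consumption |
|---|---|---|
| 1 | $0,\ 4,\ 4$ | $12,\ 2,\ 2$ |
| 2 | $6-\mu^*,\ 3,\ 2$ | $6+\mu^*,\ 5,\ 4$ |

For either value of $\mu^*$, it is optimal for both units to charge in period 1 and discharge in period 2, with line $\{1,2\}$ congested throughout. The clearing prices in period 1 are $(6-\mu,6+\mu,6)$ for any $\mu\in[0,6]$. In period 2 they are $(6-\mu^*,6+\mu^*,6)$.

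The units earn $\mu-\mu^*$ and $\mu^*-\mu$. Whichever $\mu$ is selected, one unit loses at least 2 in one of the two futures. The loop prevents the operator from lowering one purchase price without raising the other.

### 3.2 Characterization of the Networks

The following construction generalizes the example and allows us to exclude ties in the storage dispatch.

**Lemma 1 (Price windows).** Let the units be ideal and $\Lambda=1$. Take feasible storage levels, injections $y_t\in\mathcal Y$ and prices $\lambda^*$. Suppose that $y_t$ minimizes $(\lambda_t^*)^\top y$ over $\mathcal Y$ and that $\rho^*_{st}=\lambda^*_{n(s)t}$ satisfies (4). For each $n$ and $t$, choose an open *window* in $(0,1)$ containing $\lambda^*_{nt}$. Then there are bids with prices in $[0,1]$ such that:

1. the bids of period $t$ depend only on its windows, on $y_t$ and on $e_t-e_{t-1}$;
2. the given levels and injections are optimal for (2), with dual $(\lambda^*,\rho^*)$, and every optimum accepts all bids in full;
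3. every price that a rule can select lies in the closure of its window.

*Proof.* See Appendix A.1.

For example, take one bus, $\lambda^*\equiv\frac12$, windows $(0,1)$, and a unit that fills and empties in alternate one-period intervals. A rule may then make it buy at 1 and sell at 0 indefinitely.

**Theorem 1.**

(a) On a radial network, for any units of the form (1), there is a pricing rule under which every unit recovers its cost in every instance.

(b) On every meshed network, two ideal units can be placed so that every pricing rule leaves one of them with a positive deficit in some two-interval instance. The optimal storage levels of this instance are unique.

*Proof.* (a) In interval $k$, select $\hat\zeta$ by minimizing the sum of all entries over $\mathcal K_k$, subject to

$$\rho_{s,t_{k-1}+1}\ge\hat\rho_{s,t_{k-1}}\qquad\text{for every }s\text{ with }e_{s,t_{k-1}}>0. \tag{8}$$

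On a tree, the line flows vary independently. The last term of (3) is the sum, over lines, of the flow from $u$ to $v$ times $\lambda_{vt}-\lambda_{ut}$. Hence every constraint of this linear program either bounds one entry by a constant or has the form $\zeta_i\le a\zeta_j$ with $a>0$. The feasible set is thus closed under componentwise minima, and a minimizer of the sum lies below every feasible point.

We claim that the program is feasible and that $\hat\zeta\le\zeta^*$. Suppose this holds for earlier intervals. If $e_{s,t_{k-1}}>0$, then (4) gives $\rho^*_{s,t_{k-1}+1}\ge\rho^*_{s,t_{k-1}}\ge\hat\rho_{s,t_{k-1}}$. So the restriction of $\zeta^*$ is feasible, and the claim follows by induction.

Every term on the right of (7) is now non-negative. This follows from (4) inside an interval, from (8) between intervals, and from (5) and $0\le\hat\rho\le\rho^*$ at $t=T$.

(b) Scale prices so that $\Lambda=1$. Consider the angle vectors that are equal at the two ends of every bridge. Contracting the bridges leaves a simple graph. On this subspace, the flows on the remaining lines are therefore nonzero, pairwise non-proportional linear forms. Scaling a generic vector of the subspace gives $y\in\mathcal Y$ with exactly one congested line, and this line lies on a cycle.

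Let its flow go from $u$ to $v$. Then $y$ minimizes $\lambda^\top y$ over $\mathcal Y$ exactly when

$$\lambda=\alpha\mathbf 1+\mu h,\qquad\alpha\in\mathbb R,\quad \mu\ge0,$$

where $h$ is a fixed vector with $Lh$ a positive multiple of $\mathbf 1_v-\mathbf 1_u$.

By the maximum principle, $h$ is smallest at $u$ and largest at $v$, with $h_u<h_v$. Let $w$ be a third bus on the cycle. If $h_w=h_v$, harmonicity would propagate the maximum along the cycle from $w$ to $u$, which is impossible. Likewise $h_w\ne h_u$. We may thus normalize $h$ so that $h_u<h_w=0<h_v$ and $\|h\|_\infty\le1$.

Place units of capacity 1 at $u$ and $v$. Both fill in period 1 and empty in period 2. Apply Lemma 1 with injection $y$ and prices $\lambda^*=\frac12\mathbf 1+\mu^*h$ in both periods, where $\mu^*\in\{\frac18,\frac38\}$. Fix $0<\omega<\min\{h_v,-h_u\}/16$. Use windows $\lambda^*_n\pm\omega$ at $w$ in period 1 and at all buses in period 2. All other windows are $(0,1)$.

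Any optimum has the same generation and consumption, and the same values of $\mathbf 1^\top y_t$ and $h^\top y_t$. Its injections can differ only at $u$ and $v$, and $h_u\ne h_v$ excludes this. The optimal levels are therefore unique.

The data of period 1 do not depend on $\mu^*$. Let the rule select $\alpha\mathbf 1+\mu h$ there. Since $|\alpha-\frac12|\le\omega$, the unit at $n\in\{u,v\}$ earns at most $(\mu^*-\mu)h_n+2\omega$. If $\mu\ge\frac14$, this is negative at $v$ when $\mu^*=\frac18$. Otherwise it is negative at $u$ when $\mu^*=\frac38$. ∎

## 4 The Unavoidable Deficit

The example cannot simply be repeated to enlarge the deficit. By (4), the value $\rho^*_{st}$ can rise only while the unit is full, and such a rise benefits its owner. We now determine how much loss can be produced despite this compensation.

### 4.1 A Trading Game

An adversary controls $m$ units of capacity 1, which start and finish empty. Each has a hidden *type* $x_s\in\{0,1\}$, called low or high, representing its full-horizon price. The adversary chooses the initial types and has two moves.

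- **Type change.** Unseen by the operator, it raises the type of a full unit or lowers the type of an empty unit.
- **Trade.** It makes a set $\mathcal C$ of empty units fill, or a set $\mathcal C$ of full units empty. The operator sees $\mathcal C$, the sum $\sum_{s\in\mathcal C}x_s$ and the types outside $\mathcal C$. It assigns real prices to the members of $\mathcal C$, whose total must equal that sum.

Let $\tilde c_s$ be the net revenue of unit $s$ in the game.

**Lemma 2.** For each $m\ge4$ there is a network with $m+2$ buses and $m$ ideal units of capacity 1 with the following property. Let $\Lambda=1$ and $N\ge(\ell+1)m^3$. Every pricing rule with look-ahead $\ell$ induces an operator strategy in the game. Every play against this strategy with at most $m^3$ trades yields an instance with bid prices in $[0,1]$ and unique optimal storage levels, in which

$$\big|c_{sT}-(1-3/m)\,\tilde c_s\big|\le 1/m\qquad\text{for all }s.$$

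*Proof.* See Appendix A.2.

**Lemma 3.** There is an absolute constant $\Gamma_1$ such that, against any operator strategy, some play with at most $m^3$ trades ends with $\min_s\tilde c_s\le-\frac12\ln m+\Gamma_1$.

*Proof.* See Appendix A.3.

Intuitively, the adversary plays rounds in which each participant gains a small amount $\varepsilon$, while a fraction $2\varepsilon$ suffers a roughly exponential loss of mean $\frac14$. This is a ruin process in which a loss of $D$ is reached with probability of order $\exp(-2D)$. The operator cannot favor the eventual losers because it cannot identify them in time.

### 4.2 Lower Bound

**Theorem 2.** There is an absolute constant $\Gamma$ with the following property. For each $m\ge4$ there is a network with $m+2$ buses and $m$ ideal units of capacity $\overline E$ on which, for all $\ell\ge0$ and $N\ge(\ell+1)m^3$, every pricing rule with look-ahead $\ell$ leaves some unit with a deficit of at least

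$$\Lambda\overline E\left(\tfrac12\ln m-\Gamma\right)$$

in some instance. This instance has bid prices in $[0,\Lambda]$ and unique optimal storage levels.

*Proof.* For $\Lambda=\overline E=1$, Lemmas 2 and 3 give a unit with

$$c_{sT}\le(1-3/m)\left(-\tfrac12\ln m+\Gamma_1\right)+1/m\le-\tfrac12\ln m+\Gamma.$$

Scaling prices by $\Lambda$ and quantities by $\overline E$ gives the general case. ∎

## 5 Restoring Cost Recovery up to a Bounded Deficit

### 5.1 Proposed Method

Define

$$\varphi(x)=\begin{cases}\frac12+x,&0\le x\le\frac12,\\[2pt] \left(\frac32-x\right)\exp(2x-1),&\frac12\le x\le1.\end{cases}$$

To a unit with cash $c\in\mathbb R$, level $e\in[0,\overline E_s]$ and storage value $\rho\in[0,\Lambda]$, assign the weight

$$W_s(c,e,\rho)=\exp\left(-\frac{2(c+e\rho)}{\Lambda\overline E_s}\right)\varphi(\rho/\Lambda).$$

Let $\pi_{sk}(\zeta)$ be the revenue of unit $s$ in interval $k$ at $\zeta\in\mathcal K_k$. It is linear in $\zeta$.

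**Lemma 4.**

1. $\frac12\le\varphi\le\frac12\exp(1)$.
2. $W_s$ is convex in $c$. It is concave and continuously differentiable in $\rho$.
3. $W_s$ is non-decreasing in $\rho$ if $e=0$, and non-increasing in $\rho$ if $e=\overline E_s$.
4. For every $c$ and every $\zeta\in\mathcal K_k$,
$$W_s\big(c+\pi_{sk}(\zeta),e_{s,t_k},\rho_{s,t_k}\big)\le W_s\big(c,e_{s,t_{k-1}},\rho_{s,t_{k-1}+1}\big).$$

*Proof.* See Appendix A.4.

Fix priorities $q_s>0$. The rule keeps an affine function $A_{sk}(\rho)$ for each unit, starting from $A_{s0}\equiv\frac12\exp(1)$. In interval $k$ it forms, for $\zeta,\zeta'\in\mathcal K_k$,

$$J_k(\zeta,\zeta')=\sum_s q_s\Big[W_s\big(c_{s,t_{k-1}}+\pi_{sk}(\zeta),\,e_{s,t_k},\,\rho'_{s,t_k}\big)-A_{s,k-1}\big(\rho'_{s,t_{k-1}+1}\big)\Big].$$

The first argument is the dual used for settlement. The second is a candidate for the unknown full-horizon dual. By Lemma 4(2), $J_k$ is continuous, convex in $\zeta$ and concave in $\zeta'$. Such a function has a saddle point on a product of nonempty compact convex sets [19]. The rule has three steps.

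1. Compute a saddle point $(\hat\zeta,\check\zeta)$, minimizing in $\zeta$ and maximizing in $\zeta'$.
2. Settle the interval at $\hat\zeta$.
3. Let $A_{sk}$ be the tangent to $W_s(c_{s,t_k},e_{s,t_k},\cdot)$ at $\check\rho_{s,t_k}$.

The intercepts of the $A_{sk}$ do not affect the saddle points. The operator therefore needs to remember only a cash balance and a slope per unit. It does not need to know $N$.

### 5.2 Guarantee

**Theorem 3.** On every network, for any units of the form (1) and every instance satisfying Assumption 1, the proposed rule gives

$$\sum_s q_s\exp\left(-1-\frac{2c_{sT}}{\Lambda\overline E_s}\right)\le\sum_sq_s. \tag{9}$$

In particular:

(a) if $q_s=1$ for all $s$, the deficit of unit $s$ is at most $\frac12\Lambda\overline E_s(1+\ln m)$;

(b) if $q_s=\overline E_s$ for all $s$, the sum of all deficits is at most $\frac12\Lambda\sum_s\overline E_s$.

For equal capacities, both bounds hold simultaneously.

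*Proof.* For every $k\ge0$,

$$A_{sk}(\rho)\ge W_s(c_{s,t_k},e_{s,t_k},\rho)\qquad\text{on }[0,\Lambda]. \tag{10}$$

This follows from Lemma 4(1) when $k=0$, and from concavity otherwise.

Lemma 4(4) and (10) give $J_k(\zeta,\zeta)\le0$ for all $\zeta\in\mathcal K_k$. Since $\hat\zeta$ minimizes $J_k(\cdot,\check\zeta)$,

$$J_k(\hat\zeta,\check\zeta)\le J_k(\check\zeta,\check\zeta)\le0.$$

The affine function

$$\zeta'\longmapsto\sum_sq_s\big[A_{sk}(\rho'_{s,t_k})-A_{s,k-1}(\rho'_{s,t_{k-1}+1})\big]$$

is the linearization of $J_k(\hat\zeta,\cdot)$ at its maximizer $\check\zeta$. By first-order optimality, it is at most $J_k(\hat\zeta,\check\zeta)\le0$ throughout $\mathcal K_k$. Evaluating it at the restriction of $\zeta^*$ yields

$$\sum_sq_sA_{sk}(\rho^*_{s,t_k})\le\sum_sq_sA_{s,k-1}(\rho^*_{s,t_{k-1}+1}). \tag{11}$$

Now consider the boundary after an interval $k<N$, using (4) and Lemma 4(3). If unit $s$ is empty, its value $\rho^*$ cannot rise and $A_{sk}$ is non-decreasing. If it is full, its value cannot fall and $A_{sk}$ is non-increasing. Otherwise its value is unchanged. In each case,

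$$A_{sk}(\rho^*_{s,t_k+1})\le A_{sk}(\rho^*_{s,t_k}). \tag{12}$$

Chaining (11) and (12), and then applying (10), gives

$$\sum_sq_sW_s(c_{sT},e_{sT},\rho^*_{sT})\le\tfrac12\exp(1)\sum_sq_s.$$

Since $e_{sT}\rho^*_{sT}=0$ and $\varphi\ge\frac12$, this implies (9). Keeping a single term proves (a). The inequality $\exp(x-1)\ge\max\{0,x\}$ proves (b). ∎

Theorems 2 and 3(a) match up to an additive $O(\Lambda\overline E)$.

Part (b) is asymptotically within a factor of two of the best possible bound. To see this, take $m$ even in the trading game and make a uniformly random half of the units high. Let all units buy in one trade and then sell one at a time. The low units lose $m/4$ in total in expectation. By Lemma 2, every rule therefore has an instance with total deficit at least $\Lambda\overline E(m/4-2)$.

## 6 Discussion & Conclusion

The remedy in [4] uses foresight of both a storage level and a price. We have measured what the second kind of foresight contributes to cost recovery. On radial networks it is unnecessary. On meshed networks its absence can cost an owner about $\frac12\ln m$ full charges valued at the price cap, and never needs to cost more. A one-time fund equal to half the value of a full charge of the fleet, again at the cap, suffices to make all owners whole over any horizon.

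The results have limits. They concern cost recovery and do not restore dispatch-following incentives for storage. They assume optimal end-of-interval levels. The constant $\Gamma$ is large and has not been optimized, so Theorem 2 describes worst-case growth in $m$ and not typical losses. Finally, self-discharge lets a storage value rise while the unit is not full, so the proof of (12) does not cover it. Imperfect levels and self-discharge are natural subjects for further work.

## Appendix A Proofs

### A.1 Proof of Lemma 1

For a window $(\alpha,\beta)$ at bus $n$ in period $t$, introduce a generator of cost $\alpha$ and a load of utility $\beta$. Choose their limits so that the smaller equals 1 and

$$\overline P-\overline D=y_{nt}+\sum_{s\text{ at }n}(e_{st}-e_{s,t-1}).$$

Accepting all bids is feasible and satisfies the optimality conditions with $(\lambda^*,\rho^*)$. Since $\alpha<\lambda^*_{nt}<\beta$, complementary slackness forces full acceptance in every optimum. Conversely, full acceptance forces every interval dual to satisfy $\alpha\le\lambda_{nt}\le\beta$. ∎

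### A.2 Proof of Lemma 2

**Network.** Put $\kappa=1/m$ and place unit $s$ at bus $s\in\{1,\dots,m\}$. Join each such bus to bus $0$ with susceptance $\kappa$, and to bus $m+1$ with susceptance 1. All line limits are 1.

Let $y=L\theta$, where $\theta_{m+1}=0$ and all other angles are 1. Exactly the lines into bus $m+1$ are congested. Hence $y$ minimizes $\lambda^\top y$ over $\mathcal Y$ exactly when

$$\lambda_0=\frac1m\sum_{s=1}^m\lambda_s,\qquad \kappa(\lambda_s-\lambda_0)+\lambda_s-\lambda_{m+1}\le0\quad(1\le s\le m). \tag{13}$$

Given the types, set $\lambda_s^*=\kappa+(1-3\kappa)x_s$. Let $\lambda^*_0$ be the mean of these prices, and set $\lambda^*_{m+1}=1-\kappa$. Then (13) holds, and its inequalities are strict.

**Instance.** Put the $i$-th trade in the first period of interval $1+(i-1)(\ell+1)$. In all other periods the units are idle and $\lambda^*$ is unchanged. The permitted type changes ensure (4), which also holds at $T$ because the units finish empty.

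Apply Lemma 1 with injection $y$ in every period and $\omega=1/(2m^5)$. When $\mathcal C$ trades, use windows $\lambda^*_n\pm\omega$ at bus $0$ and at the storage buses outside $\mathcal C$. All other windows, including those of idle periods, are $(0,1)$.

In every optimum, strictness in (13) forces flow 1 on each line into bus $m+1$. Full acceptance of bids forces zero injection at bus $0$. These conditions determine all injections, and hence all storage levels.

**Strategy.** The data visible to the rule when it prices a trade, including its look-ahead, are determined by what the operator sees in the game. By (13) and the windows, the selected prices satisfy

$$\Big|\sum_{s\in\mathcal C}(\lambda_s-\lambda_s^*)\Big|\le2m\omega.$$

Shift the prices in $\mathcal C$ by a common amount, at most $2m\omega$ in absolute value, so that this sum vanishes. Then subtract $\kappa$ and divide by $1-3\kappa$. The result is a legal move in the game.

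Each unit buys and sells equally often, so the constant $\kappa$ cancels from its profit. The shifts contribute at most $2m\omega\cdot m^3=1/m$. ∎

### A.3 Proof of Lemma 3

All units start low. Set $\sigma_0=\frac12\ln m-\Gamma_0$, where $\Gamma_0\ge0$ is an absolute constant chosen below. Play proceeds in rounds, between which all units are empty. Between rounds, define the *score*

$$\sigma_s=\sigma_0+\tilde c_s-x_s/2.$$

It suffices to treat large $m$, since enlarging $\Gamma_1$ makes the empty play sufficient for bounded $m$.

**Step 1: one round.** For an integer $j\ge2$, put $M=j^9$, $r=j^6$ and $\varepsilon=r/M=j^{-3}$. Take a set $\mathcal A$ of $M$ units of the same type and order it uniformly at random. Let $\mathcal C_p$ consist of the units in the first $p$ positions. The opening depends on the type.

- If $\mathcal A$ is low, it buys. Positions $2,4,\dots,2r$ then become high, and $\mathcal A$ sells.
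- If $\mathcal A$ is high, positions $1,3,\dots,2r-1$ become low. Then $\mathcal A$ buys, and $\mathcal C_{2r}$ sells.

In both cases the units of $\mathcal C_{2r}$ are now empty, with even positions high and odd positions low. For $i=r,r-1,\dots,1$, let $\mathcal C_{2i}$ buy and then let $\mathcal C_{2i-1}$ sell. Finally, the remaining full units, which are all high, sell one at a time at the forced price 1. The round has at most $3M$ trades.

Whenever a set $\mathcal C_p$ trades, including $\mathcal C_M=\mathcal A$, its internal order is uniform given all that the operator has seen. The expected price assigned to any fixed position in it is therefore its average type. These averages are $\frac12$ for $\mathcal C_{2i}$ and $\frac{i-1}{2i-1}$ for $\mathcal C_{2i-1}$. A position taking part in both trades thus loses $1/(4i-2)$ in expectation.

Apart from these losses, the expected changes are as follows.

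| Position | Low round: cash, type | High round: cash, type |
|---|---|---|
| above $2r$ | $\varepsilon,\ 0$ | $\varepsilon,\ 0$ |
| even, at most $2r$ | $\varepsilon+\frac12,\ +1$ | $\varepsilon,\ 0$ |
| odd, below $2r$ | $\varepsilon,\ 0$ | $\varepsilon-\frac12,\ -1$ |

Each entry corresponds to a score change of $\varepsilon$. The total expected score change $\Delta_p$ of position $p$ is therefore $\varepsilon$ for $p>2r$. For $p\in\{2i-1,2i\}$ with $i\le r$,

$$\Delta_p\le\varepsilon-\sum_{i'=i+1}^r\frac1{4i'-2}\le\varepsilon-\frac14\ln\frac{r+1}{i+1}. \tag{14}$$

**Step 2: an exponential moment.** Let $j$ be large and $2+j^{-2}\le\gamma\le2+(j-1)^{-2}$. All implied constants below are absolute. Comparison with an integral gives

$$\frac1r\sum_{i=1}^r\Big(\frac{r+1}{i+1}\Big)^{\gamma/4}\ge r^{\gamma/4-1}\int_2^r z^{-\gamma/4}\,dz=\frac{4}{4-\gamma}\Big(1-(2/r)^{1-\gamma/4}\Big)\ge\gamma-O(j^{-3}).$$

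The last step uses $\gamma(4-\gamma)\le4$. With (14), this yields

$$
\begin{aligned}
\frac1M\sum_{p=1}^M\exp(-\gamma\Delta_p)&\ge(1-\gamma\varepsilon)\big(1+2\varepsilon(\gamma-1)-O(j^{-6})\big)\\
&\ge1+\varepsilon(\gamma-2)-O(j^{-6})\ \ge\ 1+j^{-5}-O(j^{-6}).
\end{aligned}\tag{15}
$$

**Step 3: a potential.** For $\sigma>0$ let $f(\sigma)=\exp(-2\sigma+1/\sigma)$. This function is decreasing and log-convex. Put $\Phi=\sum_sf(\sigma_s)$.

Fix a large absolute integer $j_0$. The adversary stops once a round ends with some score at most $j_0$. For each $j>j_0$, divide $(j-1,j]$ into $j^6$ equal cells. Call such a cell *playable* if $j\le\sigma_0+2$ and it contains the scores of at least $j^9$ units of one type.

Run a round on $M=j^9$ such units. Let $\bar\sigma$ be their mean score and put $\gamma=2+\bar\sigma^{-2}$. If some ordering produces a score at most $j_0$, the adversary uses it and stops.

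Otherwise all resulting scores exceed $j_0$, and the score in position $p$ has mean $\bar\sigma+\Delta_p$. By Jensen's inequality and log-convexity, the expected new contribution of these units to $\Phi$ is at least

$$\sum_pf(\bar\sigma+\Delta_p)\ge f(\bar\sigma)\sum_p\exp(-\gamma\Delta_p).$$

Their old contribution is at most $Mf(\bar\sigma)\exp(3j^{-6})$, because $|(\ln f)'|\le3$ on $[1,\infty)$. By (15), if $j_0$ is large enough, some ordering increases $\Phi$ by at least

$$\tfrac12j^4f(\bar\sigma)\ge f(\sigma_0+2)\ge\exp(-4)/m. \tag{16}$$

The adversary uses that ordering.

**Step 4: termination.** Suppose that play has not stopped and no cell is playable. The cells with $j\le\sigma_0+2$ contribute at most

$$\Phi_0=\sum_{j>j_0}2j^{15}f(j-1)<\infty.$$

All other scores exceed $\sigma_0+1$, so they contribute at most $mf(\sigma_0+1)\le\frac12mf(\sigma_0)$. Since $\Phi$ has never decreased, $\Phi\ge mf(\sigma_0)$. Hence

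$$2\Phi_0\ge mf(\sigma_0)\ge\exp(2\Gamma_0).$$

Choosing $\Gamma_0$ with $\exp(2\Gamma_0)>2\Phi_0$ excludes this case.

Before play stops we have $\Phi\le m$. By (16), it therefore stops after $O(m^2)$ rounds. Each round has $O(\ln^9m)$ trades, so for large $m$ there are at most $m^3$ trades in total. At that point some unit has

$$\tilde c_s\le j_0+\tfrac12-\sigma_0=-\tfrac12\ln m+\Gamma_0+j_0+\tfrac12.\qquad∎$$

### A.4 Proof of Lemma 4

The function $\varphi$ is twice continuously differentiable. With $g=\exp(2x-1)$, direct calculation gives the following values.

| | $\varphi'$ | $\varphi'-2\varphi$ | $\varphi''$ | $\varphi''-4\varphi'+4\varphi$ |
|---|---|---|---|---|
| $x\le\frac12$ | $1$ | $-2x$ | $0$ | $4x-2$ |
| $x\ge\frac12$ | $(2-2x)g$ | $-g$ | $(2-4x)g$ | $0$ |

The first column is non-negative and the other three are non-positive. Part 1 follows from the first column and the values of $\varphi$ at 0 and 1.

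Put $x=\rho/\Lambda$ and $a=e/\overline E_s\in[0,1]$. As a function of $x$, $W_s$ is a positive multiple of $\exp(-2ax)\varphi(x)$. The first two columns prove part 3.

The second derivative in $x$ has the sign of $\varphi''-4a\varphi'+4a^2\varphi$. This expression is convex in $a$, and the last two columns show that it is non-positive at $a=0$ and $a=1$. Thus $W_s$ is concave in $\rho$. Convexity in $c$ is immediate, which completes part 2.

For part 4, follow the periods of the interval at the dual $\zeta$. By (6), the trade in period $t$ cannot decrease $c+e\rho_{st}$, so it cannot increase $W_s(c,e,\rho_{st})$. For $t<t_k$, replacing $\rho_{st}$ by $\rho_{s,t+1}$ cannot increase $W_s$ either, by (4) and part 3. Chaining these inequalities proves the claim. ∎

## References

1. J. A. Taylor. Financial storage rights. *IEEE Transactions on Power Systems* 30(2), 997–1005 (2015).
2. D. Muñoz-Álvarez, E. Bitar. Financial storage rights in electric power networks. *Journal of Regulatory Economics* 52(1), 1–23 (2017).
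3. Y. Jiang, R. Sioshansi. What duality theory tells us about giving market operators the authority to dispatch energy storage. *The Energy Journal* 44(3) (2023).
4. L. Frölke, E. Prat, P. Pinson, R. M. Lusby, J. Kazempour. On the efficiency of energy markets with non-merchant storage. arXiv:2210.05305.
5. E. Prat, J. B. Broge, R. M. Lusby. Virtual linking bids for market clearing with non-merchant storage. arXiv:2309.14787.
6. B. Hua, D. A. Schiro, T. Zheng, R. Baldick, E. Litvinov. Pricing in multi-interval real-time markets. *IEEE Transactions on Power Systems* 34(4), 2696–2705 (2019).
7. J. Cho, A. Papavasiliou. Pricing under uncertainty in multi-interval real-time markets. *Operations Research* 71(6) (2023).
8. C. Chen, V. Norambuena, L. Tong. Ramping procurement and bid-cost recovery in real-time market. arXiv:2606.19599.
9. Y. Guo, C. Chen, L. Tong. Pricing multi-interval dispatch under uncertainty, part I: Dispatch-following incentives. *IEEE Transactions on Power Systems* 36(5), 3865–3877 (2021).
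10. C. Chen, L. Tong, Y. Guo. Pricing energy storage in real-time market. arXiv:2101.10151.
11. Y. Yu, J. Liu, C. Chen. Minimizing bid cost recovery for energy storage with uniform pricing. arXiv:2609.21230.
12. L. S. Shapley, M. Shubik. The assignment game I: The core. *International Journal of Game Theory* 1, 111–130 (1971).
13. R. W. Cottle, A. F. Veinott. Polyhedral sets having a least element. *Mathematical Programming* 3, 238–249 (1972).
14. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12(3), 647–702 (1984).
15. D. Stolyarov, V. Vasyunin, P. Zatitskii. Martingale transforms of bounded random variables and indicator functions of events. arXiv:2310.02362.
16. D. J. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. arXiv:1803.07617.
17. J. Spencer. Ulam's searching game with a fixed number of lies. *Theoretical Computer Science* 95(2), 307–321 (1992).
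18. S. Asmussen, H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific (2010).
19. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8(1), 171–176 (1958).
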